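\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Multiserver-job Stability under EASY Backfilling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability region of backfilling in the multiserver-job queue with $n$ servers, Poisson arrivals, i.i.d.\ jobs and exactly known durations.

In the ``1 and $n$'' system with exponential durations, the largest stable load under FCFS can be of order $1/\ln n$. We prove that EASY backfilling is stable at all loads below $1-(4+o(1))/\ln(1/p_n)$ as the fraction $p_n$ of $n$-server jobs tends to $0$.

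For arbitrary server needs we consider strict EASY, in which a backfilled job must finish by the reserved time. Let durations be independent of needs and have all moments finite. We prove that strict EASY is stable up to a positive load, uniformly over $n$ and over all server-need distributions, if and only if the durations have an exponential moment. The same dichotomy holds for standard EASY and for conservative backfilling in two-class systems.
\end{abstract}

\section{Introduction}

A job on a supercomputer holds many servers at once, and jobs differ widely in how many they need. The multiserver-job (MSJ) model describes this setting. Its best understood policy is First-Come First-Served (FCFS), under which a large job at the head of the queue blocks every other job while the servers drain.

Grosof and Ayhan \cite{GA} quantified the cost of this blocking in the 1 and $n$ system, where a job needs one server or all of them. When the two classes bring comparable loads, their throughput formula shows that FCFS can use only a $\Theta(1/\ln n)$ fraction of the machine. They present their analysis as a step towards a theory of \emph{backfilling}, the remedy used in practice.

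Under EASY backfilling \cite{Lifka,MF}, the blocked job receives a reservation, and later jobs may start early if they do not delay it. This policy has been in use for thirty years. To our knowledge, it has not been established whether it recovers the capacity that FCFS loses, or even a constant fraction of it.

We address this question for Poisson arrivals, i.i.d.\ jobs and exactly known durations. Call a job \emph{wide} if it needs more than half of the servers. We identify three regimes.
\begin{enumerate}
\item \emph{Wide jobs need all servers.} EASY is stable at every load below $1/4$, for all durations with finite mean. In the 1 and $n$ system with exponential durations, it reaches full capacity as $n$-server jobs become rare.
\item \emph{Arbitrary needs, light tails.} Suppose durations are independent of needs and have an exponential moment. Then strict EASY is stable up to a load that depends on neither $n$ nor the need distribution. For systems with one wide and one narrow need, so are standard EASY and conservative backfilling.
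\item \emph{Wide jobs leave some servers free.} Suppose durations have all moments but no exponential moment, as lognormal durations do. Then all three policies can be unstable at arbitrarily small load.
\end{enumerate}

The main insight concerns long narrow jobs. They can be backfilled only during long stretches in which no wide job runs. When wide jobs leave some servers free, such stretches come from pauses in the arrivals of wide jobs, and these pauses are exponentially rare in their length. Stability therefore depends on whether long jobs are rarer still.

\cref{sec:prior} reviews earlier work, \cref{sec:model} defines the model, and \cref{sec:main} states the results. \cref{sec:prelim} develops the common tools. \cref{sec:r1,sec:r2,sec:r3} treat the three regimes, and \cref{sec:concl} lists what remains open.

\section{Prior work}\label{sec:prior}

\subsection{FCFS}

The FCFS stability threshold is known explicitly for a common exponential duration \cite{RM} and for two exponential classes \cite{GHS}. The 1 and $n$ system is studied in \cite{Olliaro,GA}. For general input, Baccelli et al.\ \cite{BOAM} show that FCFS is monotone and separable, so the saturation rule \cite{BF} determines its threshold. Mean response time has been analyzed in heavy traffic \cite{RESET} and under many-server scaling \cite{HW}.

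These analyses use the fact that jobs start in arrival order. Backfilling changes the mix of jobs that reach the head of the queue, and it can exhaust the short jobs while the long ones accumulate. Our proofs do not use a saturated system.

\subsection{Backfilling}

EASY is due to Lifka \cite{Lifka}. Mu'alem and Feitelson \cite{MF} describe it in the form used here and compare it with conservative backfilling, which gives every job a reservation. That comparison, like later ones \cite{Srin}, is by simulation. The policy called BackFilling in \cite{MSR} is different: it adds first-fit filling to a precomputed schedule and makes no reservation.

\subsection{Other scheduling policies}

Throughput optimality is known for preemptive MaxWeight \cite{MSY}, for Randomized Timers \cite{PG1}, and for Markovian Service Rate policies \cite{MSR}. In the 1 and $n$ system it is also known for Quickswap \cite{Quick}. Wang and Grosof \cite{WG} find the optimal policies for that system when small jobs are always available. The closest guarantee to ours in form is that of Psychas and Ghaderi \cite{PG2}, who show that a best-fit policy attains half of the optimal throughput. None of these results covers a policy that reserves servers for the oldest job.

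We borrow three ideas. Treating separately the times when half the machine is busy is classical in list scheduling \cite{GG}. We also use the first-moment bound on increasing subsequences \cite{Ham} and the Mecke formula \cite{LP}.

\section{Model}\label{sec:model}

\subsection{Multiserver-job system}

There are $n\ge2$ servers, and the system starts empty. Jobs arrive as a Poisson process of rate $\lambda$. Job $J$ has a server need $X_J\in\{1,\dots,n\}$ and a duration $D_J>0$, both known on arrival. The pairs $(X_J,D_J)$ are i.i.d.\ copies of $(X,D)$, where $\E[D]<\infty$. A job started at time $u$ holds its servers throughout $[u,u+D_J)$.

The \emph{load} is $\rho=\lambda\E[XD]/n$. It is measured against the whole machine, whereas in \cite{GA} it is measured against the FCFS threshold. The system is \emph{stable} if its busy period has finite mean. No policy is stable when $\rho>1$.

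A job is \emph{wide} if $X>n/2$ and \emph{narrow} otherwise. Wide jobs arrive at rate $\lambda_w$. A \emph{two-class} system has one narrow need and one wide need, with arbitrary durations for each. The \emph{1 and $n$} system has needs $1$ and $n$, with probabilities $p_1$ and $p_n$. We write $D_1$ for the duration of a 1-server job.

\subsection{Backfilling policies}

The \emph{head} is the oldest waiting job. At every arrival or completion instant, after all completing jobs have left, the scheduler makes a \emph{pass}.

It first starts the head, and keeps doing so while the head fits. If a head remains, its \emph{shadow time} $s$ is the earliest time at which it would fit if nothing else were started. The scheduler then \emph{scans} all other waiting jobs from oldest to youngest. Under \emph{EASY}, it \emph{backfills} (starts) each job that fits now and satisfies one of two rules:
\begin{itemize}
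\item[(R1)] the job will finish by time $s$;
\item[(R2)] the head will still fit at time $s$ with this job running.
\end{itemize}
Rule (R2) is the ``extra nodes'' rule of \cite{MF}. \emph{Strict EASY} uses (R1) only. Under both policies the head starts exactly at its shadow time.

\emph{Conservative backfilling} gives each job, in arrival order, the earliest start at which it fits alongside all older jobs for its whole duration. In two-class systems it produces the same schedule as EASY (\cref{lem:cons}). Every two-class result for EASY below therefore holds for it as well.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:one}
Suppose every wide job needs all $n$ servers, and the policy is EASY or strict EASY.
\begin{itemize}
\item[(a)] The system is stable whenever $\rho<1/4$.
\item[(b)] The 1 and $n$ system with $\E[D_1^2]<\infty$ is stable whenever $\rho(1+\beta)<1$, where
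\[
\beta=\frac1{\E[D_1]}\inf_{\ell>0}\left(\frac{2\E[D_1^2]}{\ell}+\frac{\ell\,p_n}{\Prob(D_1>\ell)}\right).
\]
If $D_1$ is exponential, then $\beta\le(4+o(1))/\ln(1/p_n)$ as $p_n\to0$, uniformly in all other parameters.
\end{itemize}
\end{theorem}
\begin{proof}See \cref{sec:r1}.\end{proof}

Part (a) includes every workload whose needs divide $n$. In part (b), $\beta\to0$ as $p_n\to0$ for any fixed unbounded $D_1$ with finite variance.

For comparison, take exponential durations with fixed rates, and let $p_n\to0$ with $p_n=c/n$ or $np_n\to\infty$. By \cite[Theorem 4.1]{GA}, the largest stable load under FCFS is $\Theta(1/\ln(1/p_n))$. So the fraction of the machine that EASY loses is at most of the order of the fraction that FCFS uses.

Our central result allows any joint distribution of need and duration. Define the \emph{tilted load}
\[
\tilde\rho=\frac{\lambda}{n}\,\E\!\left[XD\,e^{4\lambda_wD}\right].
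\]

\begin{theorem}\label{thm:two}
Suppose the policy is strict EASY, or the policy is EASY and the system is two-class. The system is stable whenever
\[
10\rho+4\tilde\rho<\tfrac12 .
\]
In particular, if $D$ is exponential and independent of $X$, the system is stable whenever $\rho\le1/35$, whatever $n$ and the distribution of $X$.
\end{theorem}
\begin{proof}See \cref{sec:r2}.\end{proof}

We have not optimized the constants. What matters is that they do not depend on $n$, since FCFS has no such guarantee. To interpret the tilt, note that $e^{-\lambda_wD}$ is the probability that no wide job arrives in an interval of length $D$. The next theorem shows that the tilt cannot be dropped.

\begin{theorem}\label{thm:three}
Fix $r>0$ and a distribution for $D$, and let $D$ be independent of $X$. In each case below, for all large $n$ there is a two-class system with needs $1$ and $n-k$ and load at most $r$ that has the stated property, under both EASY and strict EASY.
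\begin{itemize}
\item[(a)] If all moments of $D$ are finite and $\E[e^{\theta D}]=\infty$ for every $\theta>0$, the system is unstable. Its expected queue length grows linearly in time.
\item[(b)] If $D$ is exponential with mean $1$, the long-run mean waiting time of wide jobs is at least $n^{\kappa}$, where $\kappa>0$ depends only on $r$.
\end{itemize}
\end{theorem}
\begin{proof}See \cref{sec:r3}.\end{proof}

For $r\le1/35$ the system in (b) is stable. Backfilling then restores a constant fraction of capacity, but delays can be polynomial in $n$.

\begin{corollary}
Fix a duration distribution with all moments finite, and let $D$ be independent of $X$. The following are equivalent.
\begin{itemize}
\item[(i)] $\E[e^{\theta D}]<\infty$ for some $\theta>0$.
\item[(ii)] For some $r>0$, strict EASY is stable at every load below $r$, for every $n$ and every distribution of $X$.
\item[(iii)] For some $r>0$, EASY and conservative backfilling are stable at every load below $r$ in every two-class system.
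\end{itemize}
\end{corollary}
\begin{proof}
Independence gives $\lambda_w\le2\rho/\E[D]$, and hence
\begin{equation}\label{eq:tilt}
\tilde\rho\le\rho\,\E\big[De^{8\rho D/\E[D]}\big]/\E[D].
\end{equation}
Under (i) the right side tends to $0$ with $\rho$, so \cref{thm:two} gives (ii) and (iii). If (i) fails, \cref{thm:three}(a) rules out both.
\end{proof}

\section{Preliminary Analysis -- Schedules and Phases}\label{sec:prelim}

\subsection{Properties of the schedule}

The word ``before'' below also refers to the order of starts within a pass.

\begin{lemma}\label{lem:basic}
Under EASY or strict EASY:
\begin{itemize}
\item[(a)] Deleting jobs that are younger than $J$ and do not start before $J$ leaves the schedule unchanged up to the start of $J$.
\item[(b)] If $J$ is older than $G$, $X_J\le X_G$ and $D_J\le D_G$, then $J$ starts before $G$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Until $J$ starts, a deleted job is never the head, and every scan passes over it. The pass caused by its arrival starts nothing, because no server has been freed and the shadow time is no further away.

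(b) While $J$ waits, $G$ can start only by backfilling. If $G$ fits, then $J$ fits, so $J$ is not the blocked head. Then $J$ is scanned first, and it satisfies whichever rule $G$ does.
\end{proof}

Three facts about two-class systems follow directly from the definitions. Jobs are backfilled only when the head is wide. Wide jobs start only as heads. If a wide job completes while the head is wide, the head starts at once.

\begin{lemma}\label{lem:order}
Under strict EASY, or under EASY in a two-class system:
\begin{itemize}
\item[(O1)] When a narrow job starts as the head, all running jobs are older than it.
\item[(O2)] While a wide job waits as the head, the running jobs older than it leave too little room for it.
\end{itemize}
\end{lemma}
\begin{proof}
Under strict EASY, backfilled jobs finish by the next start of a head. So all running jobs are older than a job when it becomes the head, and again when it starts. The former jobs determine its shadow time. This gives (O1) and (O2).

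Now consider EASY in a two-class system. Call a backfilled job \emph{lasting} if it runs past the shadow time. A lasting job is the oldest waiting narrow job when it starts, since an older one would also satisfy (R2). While a narrow job is the head, every running job either started as a head or is lasting. All of them are therefore older than it, which gives (O1).

Let a wide job $B$ wait as the head at time $t$. Let $\mathcal S$ be the set of jobs running at $t$ that were already running when $B$ became the head. These leave too little room for $B$. If $\mathcal S$ contains a wide job, that job is older than $B$ and blocks it alone.

Otherwise, suppose some member of $\mathcal S$ is younger than $B$, and let $G$ be the last such member to start. Then $G$ is lasting, so every member of $\mathcal S$ older than $B$ started before $G$. Hence all of $\mathcal S$ was running once $G$ had started, and was still running at the shadow time then in force. By (R2), $\mathcal S$ leaves room for a wide job, a contradiction.
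\end{proof}

\begin{lemma}\label{lem:cons}
In a two-class system, EASY and conservative backfilling give the same schedule.
\end{lemma}
\begin{proof}
By induction on arrival order, it suffices to show the following. If $G$ is waiting at time $t$ under EASY, it does not fit alongside the older jobs throughout $[t,t+D_G)$.

If the head is narrow, all running jobs are older than $G$ and leave no room for any job. If the head and $G$ are both wide, apply (O2).

So let the head be wide, with shadow time $s$, and let $G$ be narrow and fit alongside the older jobs at time $t$. Some scan under this head rejected $G$ although it fit. Indeed, take the scan that started a younger job still running at $t$, or the latest scan if there is no such job. Failure of (R1) gives $t<s<t+D_G$. Failure of (R2) shows that $G$ does not fit at time $s$ alongside the head and the jobs that run past $s$, all of which are older than $G$.
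\end{proof}

\subsection{Blocks and phases}

Fix a grid size $\eta>0$, a cutoff $M$ that is a multiple of $\eta$, and a block length $a$. We always choose $\eta$ small, then $M$ large, then $a$ large.

\emph{Block} $b$ consists of the jobs arriving in $(ba,(b+1)a]$. \emph{Phase} $b$ is the interval, possibly empty, of times $t\ge(b+1)a$ at which the head belongs to block $b$. In phase $b$, jobs from blocks $0,\dots,b$ are \emph{old} and later jobs are \emph{new}. All waiting old jobs belong to block $b$, and they are scanned before any new job.

\begin{lemma}\label{lem:crit}
Let $P(T)$ be the time in $[0,T]$ that lies in phases. If $\limsup_{T\to\infty}\E[P(T)]/T<1$, the system is stable.
\end{lemma}
\begin{proof}
At a time $t$ outside the phases, every waiting job arrived in $(t-a,t]$. The expected fraction of time during which a job longer than $m$ runs is at most $\lambda\E[D;D>m]$. The probability that the arrivals in $(t-a,t]$ have total duration above $m$ also vanishes as $m\to\infty$.

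So for large $m$, during a positive expected fraction of time, the jobs present have total remaining duration at most $(n+1)m$. Some job runs whenever the system is nonempty. From such a time, the system is therefore empty $(n+1)m$ later with probability at least $e^{-\lambda(n+1)m}$. The expected empty time thus grows linearly. Empty periods are exponential and alternate with i.i.d.\ busy periods, so the elementary renewal theorem gives the claim.
\end{proof}

A time is \emph{discarded} if a job longer than $M$ is running. A time in a phase is \emph{wasted} if it is not discarded and at most $n/2$ servers are in use. At most $T/a$ phases begin by time $T$, and
\begin{equation}\label{eq:account}
\E[P(T)]\le 2\rho T+\lambda\E[D;D>M]\,T+\E[\text{wasted time in these phases}].
\end{equation}

In a phase, let $d_{\min}(t)$ be the least duration of a waiting old narrow job, or $\infty$ if there is none. Define
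\[
\varphi(t)=\min\{M,\ \eta\lfloor d_{\min}(t)/\eta\rfloor\}.
\]
This function is nondecreasing and changes at most $M/\eta$ times per phase.

\begin{lemma}\label{lem:window}
At a wasted time $t$, the head is wide and its shadow time $s$ satisfies
\[
s-t\le\min\{M,\varphi(t)+\eta\}.
\]
In the 1 and $n$ system, this holds at every undiscarded time in a phase at which some server is idle.
\end{lemma}
\begin{proof}
Any narrow job would fit, so the head is wide. Every waiting old narrow job failed (R1) in the latest scan, so $d_{\min}(t)>s-t$. Also $s$ is the completion time of a job running at $t$, so $s-t\le M$.
\end{proof}

In particular, at most $M$ time is wasted under any one head.

\subsection{Two probabilistic tools}

A quantity attached to phase $b$ is \emph{negligible} if its expectation is $o(a)$ as $a\to\infty$, uniformly in $b$.

Let $\Lambda$ be the length of the longest sequence of jobs in a block whose arrival times and durations both increase strictly. Counting subsequences gives $\Prob(\Lambda\ge m)\le(\lambda a)^m/(m!)^2$. Hence $\E[\Lambda^2]=O(a)$, and $\Lambda$ is negligible.

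The input is a Poisson process $\Pi$ of triples (arrival time, need, duration), with intensity measure $\nu$. The multivariate Mecke formula \cite[Chapter 4]{LP} states that, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\substack{z_1,\dots,z_m\in\Pi\\ \text{distinct}}}f(z_1,\dots,z_m,\Pi\setminus\{z_1,\dots,z_m\})
=\int\E f(z_1,\dots,z_m,\Pi)\,\nu^m(dz).
\end{equation}

\section{Regime 1: Wide jobs need all servers}\label{sec:r1}

Here we prove \cref{thm:one}. An $n$-server job fits only when all servers are free, so it starts only as the head.

A \emph{cycle} begins at a time $t_0$ when an $n$-server job completes and the head $J$ is narrow. It ends when the next $n$-server job starts. We call $J$ the \emph{first job} of the cycle.

By \cref{lem:window}, at most $M$ time is wasted in a phase before its first start of an $n$-server job. All later wasted time lies in cycles, and each cycle contains at most $M$ of it. In the 1 and $n$ system, the same is true of undiscarded time with an idle server.

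Call a cycle that begins in the phase \emph{regular} if three conditions hold:
\begin{itemize}
\item it lies in the phase and begins after time $(b+1)a$;
\item $\varphi$ is constant from just before $t_0$ to the end of the cycle;
\item some old narrow job of duration at most $D_J$ is still waiting after the pass at $t_0$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
The number of irregular cycles is negligible. In a regular cycle, the old narrow jobs started at $t_0$ hold more than $n/2$ servers, and each has duration at least $\varphi$. In the 1 and $n$ system they hold all $n$ servers.
\end{lemma}
\begin{proof}
At most $M/\eta+2$ cycles violate one of the first two conditions. The first jobs of the cycles that violate the third have increasing arrival times and strictly increasing durations. There are at most $\Lambda$ of these.

In a regular cycle, let $G$ be the job from the third condition. If the head after the pass is narrow, it is old and does not fit. Otherwise the head needs $n$ servers, so its shadow time is at least $t_0+D_J$. Then $G$ satisfies (R1), so it did not fit when it was scanned. In both cases a narrow job failed to fit when only old narrow jobs had been started. These were waiting just before $t_0$, so their durations are at least $\varphi$.
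\end{proof}

\begin{proof}[Proof of \cref{thm:one}(a)]
A regular cycle wastes at most $\varphi+\eta$ time. By \cref{lem:cycle}, this is at most $\frac2n\sum X_G(D_G+\eta)$, summed over the old jobs $G$ started at $t_0$. So \eqref{eq:account} gives
\[
\limsup_T\E[P(T)]/T\le4\rho+2\lambda\eta+\lambda\E[D;D>M]+o(1),
\]
where $o(1)$ refers to $a\to\infty$. Now apply \cref{lem:crit}.
\end{proof}

\begin{proof}[Proof of \cref{thm:one}(b)]
Fix $\ell$ with $\Prob(D_1>\ell)>0$, and take $\eta<\ell\le M$. We bound the idle server-time at undiscarded times in regular cycles.

\emph{Cycles longer than $\ell$.} We claim that the old narrow jobs started in such a cycle have total duration at least $n(\ell-\eta)/2$. If $\varphi\ge(\ell-\eta)/2$, this follows from \cref{lem:cycle}.

Otherwise $\varphi<M$, so an old narrow job shorter than $\varphi+\eta$ waits throughout the cycle. Until $\varphi+\eta$ before the end of the cycle, this job satisfies (R1) whenever the head is wide. Until then, no server is left idle or given to a new job. The total duration is thus at least $n(\ell-\varphi-\eta)$, which proves the claim.

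Each of these jobs has duration at least $\varphi$. By \cref{lem:window}, the idle server-time is at most
\[
n(\varphi+\eta)\le\frac{2}{\ell-\eta}\sum_G D_G(D_G+\eta),
\]
summed over these jobs.

\emph{Cycles of length at most $\ell$.} Each has idle server-time at most $n\ell$. Let $C$ be the number of cycles whose first job is in block $b$ and starts after $(b+1)a$. By \cref{lem:cycle}, $\E[C]\le\lambda p_1a/n+o(a)$.

Call a job \emph{marked} if it needs $n$ servers or is longer than $\ell$. Let $J$ be narrow with $D_J\le\ell$. No marked job younger than $J$ starts before $J$, by \cref{lem:basic}(b). By \cref{lem:basic}(a), the event that $J$ is counted in $C$ does not depend on the marked jobs arriving after $J$.

If the cycle of $J$ has length at most $\ell$, the first of these marked jobs needs $n$ servers. Otherwise it would be a job longer than $\ell$ that runs within the cycle. This requirement has probability
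\[
\frac{p_n}{p_n+p_1\Prob(D_1>\ell)}\le\frac{p_n}{\Prob(D_1>\ell)}.
\]
A cycle with $D_J>\ell$ is never this short. By \eqref{eq:mecke} and independence, the expected number of short cycles counted in $C$ is at most $\E[C]\,p_n/\Prob(D_1>\ell)$.

\emph{Conclusion.} The quantity $nP(T)$ is at most the work done by time $T$ plus the idle server-time in phases. Therefore
\[
\limsup_T\frac{\E[P(T)]}{T}\le\rho+\frac{\lambda p_1}{n}\left(\frac{2\E[D_1(D_1+\eta)]}{\ell-\eta}+\frac{\ell p_n}{\Prob(D_1>\ell)}\right)+\lambda\E[D;D>M]+o(1).
\]
Since $\lambda p_1/n\le\rho/\E[D_1]$, \cref{lem:crit} gives stability when $\rho(1+\beta)<1$.

For exponential $D_1$ we have $\beta=\inf_{y>0}(4/y+yp_ne^y)$. Take $y=\ln(1/p_n)-3\ln\ln(1/p_n)$.
\end{proof}

\section{Regime 2: Arbitrary server needs}\label{sec:r2}

We now prove \cref{thm:two}, and assume its hypotheses throughout. The proof has three steps.
\begin{enumerate}
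\item We charge most wasted time to jobs that have just run. The rest follows instants when a narrow head starts on a nearly empty machine.
\item We show that if much time is wasted after such an instant, then deleting the next wide jobs would have let long jobs fill the machine.
\item We show that this deletion costs only an exponential factor in probability, which the tilted load pays for.
\end{enumerate}

\subsection{Gaps and origins}

A \emph{gap} is a maximal interval $[t_0,t_1)$ during which the same old wide job is the head and no old wide job runs. Every wasted time lies in a gap.

A gap is \emph{regular} if $[t_0-M,t_1)$ lies in the phase and $\varphi$ is constant on it. The start of the phase, and each change of $\varphi$, accounts for at most $3M$ wasted time in irregular gaps. This total is negligible.

In a regular gap, every old narrow job running at $t_0$ has duration at least $\varphi$. Indeed, either it was waiting at time $t_0-M$, or its duration exceeds $M$.

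A job $G$ started at time $u$ \emph{covers} the interval $[u,u+2D_G+\eta]$. A time in a phase is \emph{covered} if the old jobs covering it have total need above $n/4$. A gap is \emph{paid} if it contains no more wasted time than covered time. The paid gaps in phases $0,\dots,b$ waste a total time of at most
\begin{equation}\label{eq:paid}
\frac8n\sum_{G\text{ in blocks }0,\dots,b}X_G(D_G+\eta).
\end{equation}

An \emph{origin} is a narrow job of block $b$ that starts as the head at a time after $(b+1)a$, is the first job started in its pass, and finds at most $n/4$ servers in use.

\begin{lemma}\label{lem:gaps}
All but a negligible number of unpaid regular gaps begin with the start of an origin, in a pass after which old jobs hold at most $n/4$ servers.
\end{lemma}
\begin{proof}
Take an unpaid regular gap, and let $s$ be the shadow time. The old jobs running after the pass at $t_0$ are narrow, and they cover $[t_0,t_0+\varphi+\eta]$. The gap wastes at most $\min\{t_1-t_0,\varphi+\eta\}$ time. Since it is unpaid, these jobs hold at most $n/4$ servers.

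Suppose a head starts at $t_0$. The first one to do so is narrow, and by (O1) the jobs it finds running are old. It is therefore an origin.

Suppose no head starts at $t_0$. Then an old wide job $B$ completes at $t_0$. This cannot happen in a two-class system, so the policy is strict EASY. Since $B$ covers $[t_0,t_0+D_B+\eta]$ and the gap is unpaid, we have
\[
D_B\le M\qquad\text{and}\qquad s-t_0>D_B+\eta .
\]
Define the \emph{type} of $B$ as $(X_B,\lceil D_B/\eta\rceil)$. There are at most $nM/\eta$ such types. For each type, at most one of these gaps begins with no old job of that type waiting.

In the other gaps, let $B'$ be the oldest waiting job of the type of $B$. It satisfies (R1) and fits at the beginning of the pass, yet it is not started. So a job $J$ older than $B'$ is backfilled in this pass, and $J$ is old and narrow.

More than $n/2$ servers were free at the beginning of the pass, and the old jobs started in it take at most $n/4$. So $X_J\le n/4$, and more than $n/4$ servers stay free while the old jobs are scanned. After the pass, every waiting old job of need $X_J$ is therefore strictly longer than $J$.

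We next show that $B$ is older than $J$. This is clear if $B$ started as a head. Otherwise $B$ was backfilled under the current head. Had $J$ been older, it would have been scanned first in that pass, when it fit and satisfied (R1). It would then have started.

Now fix the type of $B$ and the need of $J$, and consider two such gaps. The job $B$ of the later gap was waiting when the earlier gap began, so it is no older than the earlier $B'$. Hence the later $J$ is younger than the earlier $J$, and we have just seen that it is strictly longer. The number of these gaps is at most $(nM/\eta)\,n\Lambda$, which is negligible.
\end{proof}

\subsection{Trials and runs}

Let $J$ be an origin starting at $t_0$, and let $\varphi$ denote the value just before that pass. Let $B$ be an old wide job waiting at that moment, and let $\Delta(J,B)$ be the time between the arrivals of $J$ and $B$.

The \emph{trial} $(J,B)$ is the pass that would take place at $t_0$ if all waiting wide jobs older than $B$ were deleted. When $B$ is the oldest waiting wide job, the trial is the \emph{actual} pass.

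The \emph{batch} of the trial consists of the waiting narrow jobs older than $B$, including $J$. If the batch and the running jobs together need more than $n/2$ servers, put $w=\infty$. Otherwise the whole batch starts, and $w\ge0$ is the time until $B$ would fit if nothing else were started.

Put $K=4M$. An old narrow job is \emph{near} if it waits just before the pass and arrived at most $K$ after $J$. In particular, $J$ is near. We classify trials as follows.
\begin{itemize}
\item A trial is \emph{full} if $w=\infty$, or if $w>0$ and more than $n/2$ servers are in use once the old jobs have been scanned.
\item A trial is \emph{exceptional} if it is not full, $w>0$, and either $\varphi$ changes in the pass or some near job has duration at most $w$.
\item All other trials are \emph{ordinary}.
\end{itemize}
A trial with $w>0$ that is not full starts every waiting old narrow job of duration at most $w$. It starts no old wide job.

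The \emph{level} of a trial is $L=\min\{\varphi+\eta,D_{B'}\}$ if it backfills an old wide job $B'$. Otherwise the level is $L=\varphi+\eta$.

\begin{lemma}\label{lem:exc}
The number of exceptional actual passes is negligible.
\end{lemma}
\begin{proof}
At most $M/\eta$ of them change $\varphi$. Each of the others starts a near job $G$, and leaves only strictly longer old narrow jobs waiting. So the durations of these jobs $G$ increase strictly from pass to pass.

Let $N$ be the largest number of jobs of the block that arrive in a closed interval of length $K$. If two of the passes are $N$ apart in this sequence, their origins arrived more than $K$ apart. Their jobs $G$ are then in arrival order. Thus there are at most $N\Lambda$ such passes. Since $\E[N^2]=O(\ln^2a)$, the Cauchy--Schwarz inequality gives $\E[N\Lambda]=o(a)$.
\end{proof}

The passes in \cref{lem:gaps} are not full. It therefore remains to treat \emph{ordinary gaps}: those that contain wasted time and begin at an origin whose actual pass is ordinary.

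Fix an ordinary gap with origin $J$. Let $B_1,B_2,\dots$ be the old wide jobs waiting at $t_0$, in arrival order. Let $w_i$ and $\Delta_i$ belong to the trial $(J,B_i)$. We have $0<w_1<D_J$, so $J$ runs throughout the gap. The gap contains an undiscarded time, so $D_J\le M$.

Let $i^*$ be the least $i\ge2$ such that either
\begin{itemize}
\item $\Delta_i>K$, or
\item $w_i>\max_{j<i}w_j$ and trial $i$ is not ordinary.
\end{itemize}
The \emph{run} of the gap is $\{B_1,\dots,B_{i^*-1}\}$, or all of the $B_i$ if there is no such index. Its \emph{height} $h$ is the largest $w_i$ in the run.

\begin{lemma}\label{lem:run}
The height satisfies $h\le M$. The time wasted while members of the run are the head is at most $h$. If $i^*$ exists and $\Delta_{i^*}\le K$, then $h$ is at most the level of trial $i^*$.
\end{lemma}
\begin{proof}
Let $j$ be the first index with $w_j=h$. By the choice of $i^*$, trial $j$ is ordinary. Hence every near job is longer than $h$, and in particular $h<D_J\le M$.

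We also have $h<\varphi+\eta$. This is clear if $\varphi=M$. If $\varphi<M$, trial $j$ leaves waiting an old narrow job shorter than $\varphi+\eta$, and that job must be longer than $h$.

\emph{Wasted time.} The job $B_1$ starts at $t_0+w_1$. For another member $B_i$ we have $\Delta_i\le K$, so every job in the batch of trial $i$ is near and is longer than $w_i$. Therefore $B_i$ fits alongside the \emph{whole} batch together with those earlier-started jobs that still run at $t_0+w_i$.

Now consider the real schedule at a wasted time $t\ge t_0+w_i$ with $B_i$ as the head. The running jobs older than $B_i$ are narrow. Each of them either was running before the pass at $t_0$ or belongs to that batch. So they leave room for $B_i$, contradicting (O2). All the wasted time in question therefore lies in $[t_0,t_0+h)$.

\emph{Level.} Let $\Delta_{i^*}\le K$, so that $w_{i^*}>h$. It remains to show that if trial $i^*$ backfills an old wide job $B'$, then $D_{B'}>h$. This case arises only under strict EASY.

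Suppose instead that $D_{B'}\le h$, so that $B'$ satisfies (R1) in trial $j$. When $B'$ is scanned in trial $j$, the jobs started in that pass are the batch of trial $j$ and some narrow jobs older than $B'$ of duration at most $h$.

All of these are also started before $B'$ in trial $i^*$. Indeed, the batch there is larger, $w_{i^*}>h$, and more than $n/2$ servers remain free until $B'$ is reached. Since $B'$ fits in trial $i^*$, it fits in trial $j$ and is started there. This makes trial $j$ full, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sum}
The ordinary gaps of a phase waste at most $M+a/2+Z$ time. Here $Z$ is the sum of the levels $L$ of all trials $(J,B)$ that are not ordinary and satisfy $\Delta(J,B)\le4L$.
\end{lemma}
\begin{proof}
Repeatedly take the earliest ordinary gap whose head belongs to no run formed so far, and form its run. By \cref{lem:run}, it suffices to bound the sum of the heights. Only the last run can lack an index $i^*$, and it contributes at most $M$.

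To each other run, attach the interval between the arrivals of $J$ and $B_{i^*}$. The first member of the next run is no older than $B_{i^*}$. The origin of the run after that is a later head, so it is younger than $B_{i^*}$. Thus the intervals of runs two or more apart are disjoint, and all the intervals have total length at most $2a$.

The runs with $\Delta_{i^*}\ge4h$ therefore contribute at most $a/2$. In any other run, $\Delta_{i^*}<4h\le K$. Then trial $i^*$ is not ordinary and has level $L\ge h$, so it is counted in $Z$.
\end{proof}

\subsection{The cost of deleting wide jobs}

\begin{lemma}\label{lem:delete}
$\displaystyle \E[Z]\le\frac{4\lambda a}{n}\,\E\big[X(D+\eta)e^{4\lambda_w(D+\eta)}\big]+o(a)$, uniformly in $b$.
\end{lemma}
\begin{proof}
For an input $\Pi$, let $g(J,B,\Pi)$ equal the level $L$ if $(J,B)$ is an actual pass that is not ordinary and has $\Delta(J,B)\le4L$. Let it be $0$ otherwise.

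Consider a trial $(J,B)$ counted in $Z$, and let $S$ be the set of jobs it deletes. These are wide, arrive between $J$ and $B$, and do not start before $J$. By \cref{lem:basic}(a), $J$ is also an origin for the input $\Pi\setminus S$, and its actual pass there is this trial. Hence
\[
Z\le\sum_{J,B\in\Pi}\ \sum_S g(J,B,\Pi\setminus S),
\]
where $S$ now ranges over all sets of wide jobs arriving between $J$ and $B$.

Apply \eqref{eq:mecke} to the sets of size $m$. This produces the factor $(\lambda_w\Delta(J,B))^m/m!$. Summing over $m$ gives
\[
\E[Z]\le\E\sum_{J,B\in\Pi}g(J,B,\Pi)\,e^{\lambda_w\Delta(J,B)}
\le\E\sum_{\substack{\text{full or exceptional}\\ \text{actual passes}}}Le^{4\lambda_wL}.
\]
Since $L\le M+\eta$, the exceptional passes contribute $o(a)$ by \cref{lem:exc}.

A full pass starts a set of old jobs with total need above $n/4$, each satisfying $D_G+\eta\ge L$. To see this, take the backfilled old wide job if there is one. Otherwise take the old narrow jobs started in the pass, which raise the usage from at most $n/4$ to more than $n/2$. So
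\[
Le^{4\lambda_wL}\le\frac4n\sum_GX_G(D_G+\eta)e^{4\lambda_w(D_G+\eta)},
\]
summed over this set. Each job of the block starts in only one pass, and the lemma follows.
\end{proof}

\begin{proof}[Proof of \cref{thm:two}]
Combine \eqref{eq:account} and \eqref{eq:paid} with \cref{lem:gaps,lem:exc,lem:sum,lem:delete}. This gives
\[
\limsup_T\frac{\E[P(T)]}T\le10\rho+8\lambda\eta+\frac12+\frac{4\lambda}{n}\E\big[X(D+\eta)e^{4\lambda_w(D+\eta)}\big]+\lambda\E[D;D>M]+o(1).
\]
Let $a\to\infty$, then $M\to\infty$, then $\eta\to0$. The right side tends to $10\rho+\frac12+4\tilde\rho<1$, so \cref{lem:crit} applies.

For independent exponential durations and $\rho<1/8$, \eqref{eq:tilt} gives $\tilde\rho\le\rho/(1-8\rho)^2$. At $\rho=1/35$ we have $10/35+140/729<1/2$.
\end{proof}

\section{Regime 3: Wide jobs leave some servers free}\label{sec:r3}

Finally we prove \cref{thm:three}. Normalize $\E[D]=1$, and put $\varepsilon=\min\{1,r/2\}$ and $\gamma=1+128/\varepsilon$. We will choose a threshold $H$ such that $q=\Prob(D\ge H)$ is positive and
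\begin{equation}\label{eq:tail}
\Prob(D\ge x)\le q(H/x)^\gamma\qquad\text{for all }x\ge H.
\end{equation}
Let $k=\lfloor\varepsilon nqH/8\rfloor$. Since $qH\le1$, we have $k\le n/8$. Jobs of need $1$ arrive at rate $\varepsilon n$, and jobs of need $n-k$ arrive at rate $\varepsilon$. The load is at most $2\varepsilon\le r$.

A narrow job is \emph{long} if its duration is at least $H$. Long jobs arrive at rate $\varepsilon nq\ge8k/H$. A \emph{group} is the set of narrow jobs that arrive between two consecutive wide jobs.

For a narrow job $G$ older than a wide job $A$, let $S(G,A)$ be the total duration of the wide jobs arriving strictly between them. Let $R_A$ be the $(k+1)$st largest value of $D_G-S(G,A)$, or $0$ if there are at most $k$ such jobs. This quantity depends on the input only.

Call a long job \emph{charged} if either
\begin{itemize}
\item[(i)] it starts as a head, and its group contains more than $k$ long jobs; or
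\item[(ii)] it is backfilled, and it never runs at the same time as a wide job.
\end{itemize}

\begin{lemma}\label{lem:count}
At most $3k$ uncharged long jobs start in any interval $[u,u+H)$. When a charged job starts, the next wide job $A$ to start has $R_A\ge H$. At most $nR_A/H$ jobs of kind (ii) start while $A$ is the head.
\end{lemma}
\begin{proof}
Every long job started in $[u,u+H)$ runs until at least $u+H$. Those that overlap a wide job before $u+H$ all run alongside a wide job at one common instant, so there are at most $k$ of them. Those that first overlap a wide job later all run at the first instant from $u+H$ on at which a wide job runs. There are at most $k$ of these too.

The remaining uncharged jobs start as heads and overlap no wide job. No wide job starts between two of them, so they belong to one group. There are at most $k$ of them.

For a job of kind (i), the next wide job to start is the one that closes its group, and it has $R_A\ge H$.

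A job of kind (ii) starts under a wide head $A$ and finishes by the start $s$ of $A$. Let $t_A$ be the time at which $A$ became the head. All earlier wide jobs finished by $t_A$, since otherwise a wide job would run throughout $[t_A,s)$.

By (O2), more than $k$ narrow jobs older than $A$ are running just before $s$. Let $G$ be one of them. It started by time $t_A$, and before all the wide jobs between $G$ and $A$. Those wide jobs ran one at a time, so $G$ started by $t_A-S(G,A)$. Hence $D_G-S(G,A)\ge s-t_A$, which gives $H\le s-t_A\le R_A$. Each job of kind (ii) occupies a server for at least $H$ time within $[t_A,s]$, and the last claim follows.
\end{proof}

\begin{lemma}\label{lem:R}
There is a constant $c>0$, depending only on $\varepsilon$ and the distribution of $D$, such that a wide job $A$ arriving at any given time satisfies
\[
\Prob(R_A\ge x)\le e^{-cx}+(e/4)^{k+1}(H/x)^2\qquad\text{for all }x\ge H.
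\]
\end{lemma}
\begin{proof}
Extend the input to negative times, which can only increase the number of narrow jobs with $D_G-S(G,A)\ge x$. Let $S(y)$ be the total duration of the wide jobs arriving in the $y$ time units before $A$. Let $Y$ be the supremum of $0$ and all $y$ with $S(y)<\varepsilon y/2$.

Choose $\theta>0$ with $1-\E[e^{-\theta D}]\ge3\theta/4$. Then $\exp\{\theta(3\varepsilon y/4-S(y))\}$ is a supermartingale. The maximal inequality gives $\Prob(Y>y)\le e^{-\theta\varepsilon y/4}$. Take $c=\theta\varepsilon/256$, so that $\Prob(Y>x/64)\le e^{-cx}$.

Given the wide jobs, the number of narrow jobs with $D_G-S(G,A)\ge x$ is Poisson. On the event $Y\le x/64$, \eqref{eq:tail} bounds its mean by
\[
\varepsilon n\int_0^\infty\Prob(D\ge x+S(y))\,dy
\le\varepsilon nq\Big(\frac Hx\Big)^{\gamma}\Big(Y+\frac{2x}{\varepsilon(\gamma-1)}\Big)
\le\frac{k+1}{4}\Big(\frac Hx\Big)^{\gamma-1}.
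\]
A Poisson variable of mean $m$ is at least $j$ with probability at most $(em/j)^j$. Apply this with $j=k+1$, and use $\gamma-1\ge2$.
\end{proof}

\begin{proof}[Proof of \cref{thm:three}(a)]
Since $D$ has no exponential moment, there are arbitrarily large $H_0\ge2\gamma/c$ with $\Prob(D\ge H_0)\ge e^{-cH_0/2}$. The function $x^\gamma\Prob(D\ge x)$ is upper semicontinuous and tends to $0$. Let $H$ maximize it on $[H_0,\infty)$. Then \eqref{eq:tail} holds, and
\[
q\ge e^{-cH_0/2}(H_0/H)^\gamma\ge e^{-cH/2}.
\]
By \cref{lem:R}, if $H_0$ is large and then $n$ is large,
\[
\E[R_A;R_A\ge H]\le(H+1/c)e^{-cH}+2H(e/4)^{k+1}\le qH/8 .
\]
By \cref{lem:count}, the expected number of jobs of kind (ii) started by time $T$ is at most $\varepsilon nqT/8$.

The expected number of other long jobs in the group of a long job is at most $2nq$. By Markov's inequality, that group has more than $k$ long jobs with probability at most $2nq/k$. As $n\to\infty$ this bound tends to $16/(\varepsilon H)$, which is below $1/8$ for large $H$. So jobs of kind (i) also contribute at most $\varepsilon nqT/8$.

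At most $3k(T/H+1)\le\frac38\varepsilon nqT+3k$ uncharged long jobs start by time $T$. The queue length therefore satisfies
\[
\E[Q(T)]\ge\tfrac38\varepsilon nqT-3k .
\]
In a stable system $Q(T)$ is tight and is bounded by the number of arrivals, which gives $\E[Q(T)]=o(T)$. So this system is unstable.
\end{proof}

\begin{proof}[Proof of \cref{thm:three}(b)]
Take $H=\frac12\ln n$, so that $q=n^{-1/2}$. Condition \eqref{eq:tail} holds once $H\ge\gamma$. Put $T=n^{c/4}$ and let $u\ge T$. The following events hold with probability tending to $1$ as $n\to\infty$, uniformly in $u$.
\begin{enumerate}
\item Every wide job $A$ arriving in $[u-T,u+2T]$ has $R_A<H$. This follows from \cref{lem:R}.
\item At least $\frac78\varepsilon nqT$ long jobs arrive in $(u,u+T]$.
\item Every subinterval of $[u-T,u+2T]$ of length $T/4$ contains at least $\varepsilon T/10$ wide arrivals.
\end{enumerate}
On these events, suppose that no wide job has waited $T/2$ or more at any time in $[u,u+2T]$. The first wide job after $u+T$ then starts by $u+2T$, and so do all the long jobs in the second event.

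When any of these long jobs starts, the next wide job to start is one that arrives in $[u-T,u+2T]$. By \cref{lem:count}, none of them is charged. Their number is then at most $3k(2T/H+1)\le(\frac34+o(1))\varepsilon nqT$, a contradiction.

So at some time $t\in[u,u+2T]$, a waiting wide job has age at least $T/2$. Wide jobs start in arrival order. The wide jobs arriving in $(t-T/2,t-T/4)$ therefore each wait at least $T/4$.

For large $n$, the wide jobs arriving in $[u-T,u+2T]$ thus have expected total waiting time at least $\varepsilon T^2/50$. Their expected number is $3\varepsilon T$. Averaging over disjoint intervals gives a long-run mean waiting time of at least $T/150\ge n^{c/5}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

With exactly known durations, EASY backfilling removes the logarithmic capacity loss of FCFS in the 1 and $n$ system with exponential durations. For general server needs, strict EASY keeps a constant fraction of capacity when durations are independent of needs and have an exponential moment. Among duration distributions with all moments finite, that condition is also necessary.

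Several cases remain open. \cref{thm:two} does not cover standard EASY or conservative backfilling beyond two classes. For standard EASY, the obstacle is that (R2) lets a young job delay an older wide job that is not yet the head, so (O2) can fail. \cref{thm:three}(a) does not cover power-law durations. Finally, real schedulers use inexact duration estimates and scan only part of the queue, and we have not treated either restriction.

\end{document}
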